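# Hardness of Block Sparse Recovery With Full-Spark Measurement Matrices and Its Application in Unique Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block sparse signal is determined by its measurements when the measurement matrix has full spark and the active blocks span at most half of the measurement space. For random matrices, phase transition theory shows that convex programming finds the signal in a large part of this region. In this article, we prove that, unless NP = RP, no polynomial-time method recovers all such signals for all full-spark matrices. This holds for every fixed block rank, every undersampling ratio, and every positive fraction of active blocks. It persists when any $(1-\varepsilon)n$ columns have condition number at most $n^{\varepsilon}$, where $n$ is the number of measurements. We also show that some fixed full-spark matrices admit no decoder of quasi-polynomial size if and only if some search problem with unique solutions, such as factoring, admits no circuits of that size. The same construction gives NP-hardness, under randomized reductions, of decoding linear codes and Euclidean lattices within any constant fraction of their minimum distance.

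## I. INTRODUCTION

Block sparse recovery is used wherever a signal is built from a few groups of atoms, as in extended target detection with frequency agile radar (FAR) [1] and in subspace-based classification [2]. One observes $y=Ax=\sum_{i=1}^{d}A_ix_i\in\mathbb R^n$, where only $s$ of the blocks $x_i$ are nonzero. When the $A_i$ are rank deficient, the aim is to find the contributions $A_ix_i$. The standard method for this blockwise recovery is

$$P'_{\ell_{2,1}}:\quad \min_x\ \sum_i\|A_ix_i\|_2\quad\text{s.t.}\quad y=Ax. \tag{1}$$

Li et al. [1] showed that (1) depends on $A$ only through the column spaces of its blocks, and they located its phase transition for uniformly random subspaces. Their curve involves only $n$, $d$, $s$, and the block rank $r$. They then computed the rank of the FAR blocks and, supported by simulations, applied the same curve to FAR.

This raises the question of how much rank information can guarantee. The strongest rank condition is *full spark*, meaning that any $n$ columns are independent. With blocks of $r$ columns, it makes the signal unique whenever $2sr\le n$ [3]. Program (1) can fail on such matrices, but another algorithm may succeed, as Prony's method does for Vandermonde matrices.

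The known hardness results do not settle the question.

- The NP-hardness and inapproximability of sparse solutions [4], [5], [6] come with no lower bound on the spark.
- The lower bounds of [7], [8] concern noisy regression.
- Reed–Solomon codes have full-spark parity-check matrices, but their NP-hardness requires sparsity $(1-o(1))n$ [9], far outside the uniqueness region.

On the algorithmic side, small prediction error is achievable for arbitrary matrices when the support is random [10].

The corresponding question in coding theory is whether decoding within half the minimum distance is NP-hard [11]. Dumer, Micciancio, and Sudan [12] reached every fraction above $1/2$. For Euclidean lattices, hardness was shown for fractions above $1/\sqrt2$ [13], and for the unique shortest vector problem with gap $1+o(1)$ [14]. Larger gaps were obtained in $\ell_p$ norms with $p>2$ under stronger assumptions [15]. We know of no earlier NP-hardness result inside the unique decoding radius for real, finite-field, or Euclidean decoding.

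This article makes three contributions.

1) We prove that recovery with full-spark matrices is NP-hard under randomized reductions throughout the proportional regime, however far the parameters lie on the successful side of the phase transition.
2) We characterize when a fixed sequence of full-spark matrices can defeat all decoders of quasi-polynomial size.
3) We obtain randomized NP-hardness within every constant fraction of the minimum distance, over every finite field and for Euclidean lattices.

Several tools are borrowed. Creating a gap from quadratic equations by tensoring a code with large generalized Hamming weights is due to Austrin and Khot [16] and to Bhattiprolu, Guruswami, Lee, and Ren [17], who also treat real subspaces. Our random encoding is a locally dense code in the spirit of [12]. We also use isolation [18], [19], Nullstellensatz designs [20], distance amplification by sampling [21], and layered checks [22]. The new step is Proposition 3. It describes *all* words of small weight when the equations are satisfiable, and this controls the spark.

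Section II fixes the terminology. Section III states and proves the main results, and Section IV treats codes and lattices. Section V concludes.

We write $[N]=\{1,\dots,N\}$, use $\|\cdot\|$ for the Euclidean and operator norms, and take logarithms to base 2. The columns of $H$ indexed by $W$ form $H_W$. Quasi-polynomial in $m$ means $2^{(\log m)^{O(1)}}$.

## II. PRELIMINARY KNOWLEDGE

### A. Blockwise Recovery and Full Spark

Our matrices have $d$ blocks of $r$ columns. We put $D=rd$ and $n=\lfloor\delta D\rfloor$, where $\delta\in(0,1)$ is the undersampling ratio. Appending to each block further columns from its own span leaves blockwise recovery unchanged. Our lower bounds for exact recovery therefore cover redundant blocks as well.

If $A$ has full spark, any $j$ blocks span a space of dimension $\min(jr,n)$. The random subspaces of [1] almost surely have these same dimensions. For those subspaces, (1) succeeds with high probability once $s/d$ is below a positive constant depending on $r$ and $\delta$.

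### B. Boolean Systems and Their Moments

A *Boolean system* over a field is a list of equations $g(u)=0$ of degree at most two in $u=(u_1,\dots,u_N)$. The list contains all equations $u_i^2-u_i=0$ and the rows of a specified linear system $Hu=0$. Let $Z\subseteq\{0,1\}^N$ be its solution set.

The system is *$(k,J)$-thin* if $N\ge2k$, every solution has exactly $k$ ones, and any $2k$ columns of $H$ have rank at least $2k-J$.

Let $\mathcal P_t$ be the polynomials of degree at most $t$. The *moment space* $\mathcal M_t$ consists of the linear functionals $\mu$ on $\mathcal P_t$ such that

$$\mu(gf)=0\quad\text{for every equation } g \text{ and every } f\in\mathcal P_{t-\deg g}.$$

It has dimension at most $(N+1)^t$ and is computed by Gaussian elimination. For each $v\in Z$, it contains the evaluation $e_v:f\mapsto f(v)$. Over $\mathbb R$, we let $\|\mu\|_\infty$ be the largest magnitude of $\mu$ on a monomial.

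For $I=(i_1,\dots,i_a)\in[N]^a$, the *slice* $\mu_I\in\mathcal M_{t-a}$ is defined by

$$\mu_I(f)=\mu(u_If),\qquad u_I=u_{i_1}\cdots u_{i_a}.$$

In a thin system, each $e_v$ with $v\in Z$ has exactly $k^a$ nonzero slices.

**FACT 1** Evaluations at at most $2^e$ distinct Boolean points are linearly independent on $\mathcal P_e$.

**PROOF** Take a combination whose coefficients are all nonzero. Repeatedly choose a coordinate on which the remaining points differ, and keep the points having its rarer value. After at most $e$ steps, one point remains. The product of the corresponding factors $u_i$ or $1-u_i$ extracts its coefficient. ■

## III. HARDNESS OF RECOVERY WITH FULL-SPARK MATRICES

### A. Main Results

*1) The Matrix as Part of the Input:*

**THEOREM 1** Fix an integer $r\ge1$ and rational numbers $\delta,\varepsilon\in(0,1)$ and $0<\rho<\delta/2$. Consider inputs $(A,y)$ with $A\in\mathbb Q^{n\times D}$ such that:

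1) $A$ has full spark;
2) every submatrix of at most $(1-\varepsilon)n$ columns has condition number at most $n^\varepsilon$;
3) every submatrix of at most $n^{1-\varepsilon}$ columns has condition number at most $1+\varepsilon$;
4) $y=Ax$ for an integer vector $x$ with at most $\rho d$ nonzero blocks.

Suppose a randomized polynomial-time algorithm returns, on every such input and with probability at least $1/2$, a vector $\hat x$ with $\|\hat x-x\|\le n^{-\varepsilon}\|x\|$. Then NP = RP.

It is equally hard to list $\lfloor n/r\rfloor$ blocks that include the active ones, since a linear system would then give $x$.

*2) Fixed Matrices:* In applications, the matrix is known in advance and the decoder may be tailored to it. Call a family of polynomial-size Boolean circuits $R(z,w)$ *unambiguous* if each $z$ has at most one $w$ with $R(z,w)=1$.

**Hypothesis U.** For some unambiguous family, no circuits of quasi-polynomial size find $w$ from $z$ whenever it exists.

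This hypothesis holds if integers cannot be factored by circuits of quasi-polynomial size.

**THEOREM 2** Fix $r,\delta,\varepsilon$ as above. Hypothesis U holds if and only if there is a sequence of full-spark matrices $A\in\mathbb Q^{n\times D}$, with increasing $d$ and entries of $d^{O(1)}$ bits, having the following property. No Boolean circuits of quasi-polynomial size compute $x$ from $Ax$ for all $x\in\{0,\dots,D\}^D$ with at most $d/2^{(\log d)^{1-\varepsilon}}$ nonzero blocks.

*3) Moments With Few Nonzero Slices:* Both theorems rest on the next statement, which holds over every field.

**PROPOSITION 3** Consider a $(k,J)$-thin system. Let $M=2^JN^a$, and suppose $b\ge J+2$ and $2^{b-1}\ge\min(|Z|,2M)$. If $\mu\in\mathcal M_{a+b}$ has fewer than $(2k)^a$ nonzero slices $\mu_I$, $I\in[N]^a$, then $\mu$ is a linear combination of at most $M$ evaluations at points of $Z$.

### B. Proof of Proposition 3

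*Step 1. Functionals whose slices vanish outside a small set:* Let $\nu\in\mathcal M_t$ with $t\ge J+2$. Suppose $\nu_i=0$ for all $i$ outside a set $W$ of size $2k$. We show that $\nu$ is a combination of at most $2^J$ evaluations at points of $Z$.

Partition $W=B\cup F$ so that $|F|\le J$ and $H_B$ has a left inverse $H_B^\dagger$. Define a linear map $\psi$ of the variables $u_F$ by

$$\psi_F=u_F,\qquad \psi_{W^c}=0,\qquad \psi_B=-H_B^\dagger H_Fu_F .$$

Then

$$u_B-\psi_B=H_B^\dagger\,(Hu-H_{W^c}u_{W^c}). \tag{2}$$

Hence $\nu((u_i-\psi_i)f)=0$ for all $i\in[N]$ and $f\in\mathcal P_{t-1}$. Replacing the factors of a monomial one at a time gives $\nu(f)=\nu(f\circ\psi)$ on $\mathcal P_t$.

For $\beta\in\{0,1\}^F$, let $\chi_\beta(u_F)$ be the multilinear indicator of $\beta$. Reduction modulo the polynomials $u_i^2-u_i$ does not raise degrees. Therefore

$$\nu(f\circ\psi)=\sum_\beta\nu(\chi_\beta)\,f(\psi(\beta)). \tag{3}$$

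Taking $f=g\chi_\beta$ for an equation $g$ gives $\nu(\chi_\beta)\,g(\psi(\beta))=0$. Thus every point with a nonzero coefficient in (3) belongs to $Z$.

*Step 2. Induction:* Put $M_0=0$ and $M_j=NM_{j-1}+2^J$, so that $M_j\le M$ for $j\le a$. Call $\mu\in\mathcal M_{b+j}$ *short* if it is a combination of at most $M_j$ evaluations at points of $Z$.

We claim that, for $1\le j\le a$, a functional that is not short has at least $2k$ slices $\mu_i$ that are not short. The zero functional is short, so $a$ applications of the claim prove the proposition.

Suppose instead that all $\mu_i$ outside some set $W$ of size $2k$ are short. Write $\mu_i=\sum_vc_{i,v}e_v$ for $i\notin W$. For $f\in\mathcal P_{b-1}$,

$$\mu_i((u_i-1)f)=0,\qquad \mu_i(u_{i'}f)=\mu_{i'}(u_if). \tag{4}$$

For $i,i'\notin W$, each identity involves at most $\min(|Z|,2M)$ points. Fact 1 gives

$$c_{i,v}(v_i-1)=0,\qquad c_{i,v}v_{i'}=c_{i',v}v_i .$$

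So $c_{i,v}=0$ when $v_i=0$, and $c_{i,v}$ has a common value $c_v$ over all $i\notin W$ with $v_i=1$. Set $c_v=0$ if there is no such $i$.

At most $NM_{j-1}$ of the $c_v$ are nonzero, and $\nu=\mu-\sum_vc_ve_v$ satisfies $\nu_i=0$ outside $W$. By Step 1, $\mu$ is short. ■

### C. Proof of Theorem 1

We use four lemmas. The first turns satisfiability into a thin system with one solution.

**LEMMA 4** A randomized polynomial-time procedure maps a NAND circuit with $k$ wires, $k$ large, to a real Boolean system with $N=2k^7$ variables and integer coefficients of magnitude $k^{O(1)}$. A satisfying input can be read from any solution. If the circuit is satisfiable, the following hold together with probability at least $k^{-O(1)}$:

1) $Z=\{v\}$, where $v$ has $k$ ones;
2) every set of $2k$ columns contains a subset $B$ of size $2k-15$ such that $H_B$ has a left inverse with entries of magnitude at most $k$;
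3) any $\lfloor k/3\rfloor$ columns of $H$ are independent.

**PROOF** See Appendix A. ■

The second is a quantitative form of Proposition 3.

**LEMMA 5** Fix $a$. When the conclusions of Lemma 4 hold, every $\mu\in\mathcal M_{a+17}$ with $\mu(1)=0$ has at least $(2k)^a$ slices $\mu_I$, $I\in[N]^a$, with $\|\mu_I\|_\infty\ge k^{-C}\|\mu\|_\infty$. Here $C$ depends only on $a$.

**PROOF** See Appendix B. ■

The third converts the gap between $k^a$ and $(2k)^a$ slices into a gap between nearly empty and nearly full supports.

**LEMMA 6** Consider a real $(k,J)$-thin system. Let $a\ge4$ be even, $\gamma=2^{-a/2}$, $t\ge a$, and $D\ge C_0\,2^a(N+1)^t$, where $C_0\geq1$ is an absolute constant. In time $D^{O(1)}$, one can sample a linear map $E:\mathcal M_t\to\mathbb R^D$ such that, with probability at least $0.9$:

1) $\|E\mu\|_\infty\le2^a(N+1)^t\|\mu\|_\infty$ for all $\mu$;
2) for all $v\in Z$, the vector $Ee_v$ lies in $\{0,\dots,D\}^D$ and has at most $2\gamma D$ nonzero entries;
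3) whenever $(2k)^a$ slices $\mu_I$ have norm at least $\theta>0$, at least $(1-2\gamma)D$ entries of $E\mu$ exceed $\theta/3$ in magnitude.

**PROOF** See Appendix C. ■

The fourth produces the measurement matrix.

**LEMMA 7** Let $0<\gamma\le\min(1/4,(1-\delta)/3)$, and let $Q$ be the orthogonal projector onto a subspace $K\subseteq\mathbb R^D$. Let $G$ be an $n\times D$ standard Gaussian matrix rounded to multiples of $4^{-D}$, and put

$$A=G(I-Q). \tag{5}$$

If every nonzero $z\in K$ has at least $(1-2\gamma)D$ nonzero entries, then $A$ has full spark with probability $1-o(1)$. If, moreover, $\gamma$ is fixed and that many entries have magnitude at least $n^{-\varepsilon/3}\|z\|_\infty$, then conditions 2) and 3) of Theorem 1 also hold with probability $1-o(1)$.

**PROOF** See Appendix D. ■

We now prove the theorem. Choose an even constant $a\ge4$ with $2r\gamma\le\rho$ and $3\gamma\le1-\delta$, and put $t=a+17$. Given a satisfiable circuit, apply Lemma 4 and assume its conclusions. Let

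$$\mathcal M^0=\{\mu\in\mathcal M_t:\mu(1)=0\}.$$

By Lemmas 5 and 6, there is a constant $C_1$, independent of $D$, with two properties. All entries of $E\mu$ are at most $k^{C_1}\|\mu\|_\infty$ in magnitude. For $\mu\in\mathcal M^0$, at least $(1-2\gamma)D$ entries are at least $k^{-C_1}\|\mu\|_\infty$ in magnitude.

Take $d$ to be a fixed power of $k$, large enough that Lemma 6 applies and

$$k^{2C_1}\le n^{\varepsilon/3},\qquad (N+1)^t\le n^\varepsilon .$$

Apply Lemma 7 to $K=E\mathcal M^0$. The matrix $A$ is rational, is computable in polynomial time, and satisfies conditions 1)–3).

By linear algebra, find any $\tilde\mu\in\mathcal M_t$ with $\tilde\mu(1)=1$, and set $y=AE\tilde\mu$. Since $\tilde\mu-e_v\in\mathcal M^0$,

$$y=Ax,\qquad x=Ee_v .$$

The vector $x$ has at most $2\gamma D\le\rho d$ nonzero entries, so condition 4) holds.

Run the assumed algorithm to obtain $\hat x$. Let $\hat\mu$ minimize $\|E\mu-\hat x\|$ over $\tilde\mu+\mathcal M^0$. Projection onto an affine space containing $x$ does not increase the distance to $x$, so

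$$k^{-C_1}\sqrt{D/2}\;\|\hat\mu-e_v\|_\infty\le\|E\hat\mu-x\|\le n^{-\varepsilon}k^{C_1}\sqrt D .$$

Thus $\|\hat\mu-e_v\|_\infty<1/2$, and rounding the numbers $\hat\mu(u_i)$ gives $v$.

One trial therefore finds a satisfying input with probability at least $k^{-O(1)}$. We repeat polynomially many times, stop each trial at its time bound, and check every proposed input. An unsatisfiable circuit is never accepted. Hence NP = RP. ■

### D. Proof of Theorem 2

Suppose the sequence of matrices exists. Consider the relation stating that $x$ belongs to the given class of signals and $Ax=y$. It has polynomial-size circuits, and full spark makes it unambiguous for large $d$. Hypothesis U follows.

For the converse, random isolation is unavailable because one matrix must serve all instances. We need exactly one encoding of each witness.

**LEMMA 8** For every NAND circuit with $m$ wires, $m$ large, there is a real $(k,J)$-thin system whose solutions correspond bijectively to the satisfying inputs. Each wire value is a linear form in $u$. Here $J=O(\log^2m)$, while $N$ and the integer coefficients are bounded by $2^{O(\log^2m)}$.

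**PROOF** See Appendix E. ■

Apply the lemma to an unambiguous circuit $R(z,w)$. Distinct points of $Z$ then have distinct values of $z$. For a constant $C>4/\varepsilon$, put

$$a=2\lceil\log^Cm\rceil,\qquad M=2^JN^a,\qquad b=\lceil\log M\rceil+2,\qquad t=a+b.$$

Let $\mathcal M^0\subseteq\mathcal M_t$ consist of the functionals vanishing on all polynomials of degree at most $b$ in the linear forms $z_j(u)$.

Suppose $\mu\in\mathcal M^0$ has fewer than $(2k)^a$ nonzero slices. By Proposition 3, it is a combination of at most $M$ evaluations. Fact 1, applied to their distinct values of $z$, forces $\mu=0$.

We may therefore apply Lemma 6, and then Lemma 7 with $K=E\mathcal M^0$. Choose $d$ increasing along the family, with $\log d=O(a\log^4m)$. This gives a full-spark matrix $A$ that depends only on $R$ and has entries of $d^{O(1)}$ bits. Each $Ee_v$ has at most

$$2^{1-a/2}rd\le d/2^{(\log d)^{1-\varepsilon}}$$

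nonzero entries for large $m$, because $C>(C+4)(1-\varepsilon)$.

Now let $z^*$ be an instance with a witness, encoded by $v\in Z$. Solve for $\tilde\mu\in\mathcal M_t$ such that $\tilde\mu(f(z))=f(z^*)$ for all $f$ of degree at most $b$. Then $\tilde\mu-e_v\in\mathcal M^0$, so a decoder applied to $AE\tilde\mu$ returns $Ee_v$.

The map $E$ is injective on $\tilde\mu+\mathcal M^0$. Another linear system therefore gives $e_v$, and hence the witness. Since $d$ is quasi-polynomial in $m$, decoders of quasi-polynomial size would solve $R$ in quasi-polynomial size. Under Hypothesis U, this is impossible for some family $R$. ■

## IV. APPLICATION OF THE RESULTS IN UNIQUE DECODING

### A. Linear Codes

**COROLLARY 9** Fix a finite field $\mathbb F_q$ and $0<\rho<1/2$. Consider inputs consisting of a linear code, a valid lower bound $\Delta$ on its minimum distance, and a word within distance $\rho\Delta$ of the code. Unless NP = RP, no randomized polynomial-time algorithm finds the nearest codeword on all such inputs.

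**PROOF** The end of Appendix A maps a satisfiable circuit, with inverse-polynomial probability, to a $(k,15)$-thin system over $\mathbb F_q$ with $Z=\{v\}$. Encode $\mu\in\mathcal M_{a+17}$ by applying to each slice a linear code of polynomial length $L$ and distance at least $L/4$. A random code has this distance with high probability.

By Proposition 3, the encodings of $\{\mu:\mu(1)=0\}$ form a code of distance at least $\Delta=(2k)^aL/4$. The encoding of any $\tilde\mu$ with $\tilde\mu(1)=1$ differs from a codeword by the encoding of $e_v$. This error has weight at most $k^aL\le\rho\Delta$ for a large constant $a$. Decoding reveals it, and hence $v$. ■

### B. Euclidean Lattices

Let $\lambda_1$ and $\lambda_2$ denote the first two successive minima of a lattice in the Euclidean norm.

**COROLLARY 10** Fix $0<\rho<1/2$. Unless NP = RP, neither task below has a randomized polynomial-time algorithm:

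1) finding a shortest nonzero vector of an integer lattice with $\lambda_1\le\rho\lambda_2$;
2) finding the lattice point closest to a target within distance $\rho\lambda_1$ of an integer lattice.

**PROOF** Use Lemma 4 and put $t=a+17$. Take the functionals in $\mathcal M_t$ that are integer on all monomials, and embed them by $\mu\mapsto(\mu(u_I))_{I\in[N]^t}$. The system implies the linear equation $\sum_iu_i=k$, so this map is injective in every degree. A lattice basis is computable in polynomial time.

For nonzero $\nu\in\mathcal M_{17}$, every fiber of the tensor $(\nu(u_I))_{I\in[N]^{17}}$ lies in $\ker H$. Each nonzero fiber has more than $k/3$ nonzero entries. Induction on the order shows that the tensor has at least $(k/3)^{17}$ nonzero entries.

By Proposition 3, a lattice vector not parallel to $e_v$ therefore has squared length at least $2^a3^{-17}k^t$. The primitive vector $e_v$ has squared length $k^t$. A large constant $a$ proves the first assertion.

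For the second, use the sublattice $\mu(1)=0$, with any integer functional $\tilde\mu\in\mathcal M_t$ satisfying $\tilde\mu(1)=1$ as the target. ■

### C. Discussions

The matrices in the proof of Theorem 1 differ from a rounded Gaussian matrix by a term of rank at most $n^\varepsilon$. For small $\varepsilon$, condition 3) ensures that $\ell_1$ minimization recovers every vector with at most $n^{1-\varepsilon}/2$ nonzero entries [23]. Full spark, good conditioning on small supports, and success at nearly linear sparsity thus do not guarantee efficient recovery at linear sparsity.

For waveform design, rank calculations establish identifiability, but a guarantee for all scenes needs further properties of the matrix. Our results concern worst-case signals and specially constructed matrices. They do not assert that the FAR matrix is hard, and they are consistent with guarantees for random scenes.

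## V. CONCLUSION

Unless NP = RP, full spark does not ensure polynomial-time block sparse recovery at any positive fraction of active blocks. Under Hypothesis U, the difficulty remains for fixed matrices with unrestricted preprocessing. The same argument applies inside the unique decoding radius of codes and lattices. We have not determined whether the condition number in Theorem 1 can be made constant, or whether the sparsity can be reduced to $d^{1-c}$ for some $c>0$.

## APPENDIX A
## PROOF OF LEMMA 4

*Construction:* For each wire $j\in[k]$, introduce a variable $u_{j,\ell}$ for every symbol

$$\ell=(w,\sigma,c)\in\{0,1\}\times[k^3]\times\{0,\dots,k-1\}^3.$$

Impose the Boolean equations, $\sum_\ell u_{j,\ell}=1$, and $u_{j,\ell}u_{j,\ell'}=0$ for $\ell\ne\ell'$. Each wire then selects one symbol $(w_j,\sigma_j,c_j)$, and $w_j$ is a linear form in $u$. Add the gate equations $w_{j''}=1-w_jw_{j'}$ and require the output to equal one.

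Draw independent labels $\phi_{j,\ell}$ uniformly from $\{0,\dots,k-1\}^{3k}$. The column $(j,\ell)$ of $H$ is $\phi_{j,\ell}$ with $kc$ subtracted from its $j$th group of three entries. Thus $Hu=0$ says that the selected labels sum to $k(c_1,\dots,c_k)$.

*Existence:* Fix satisfying wire values. Let $Y$ count the choices $(\sigma,c)$ that solve $Hu=0$. A sum of labels is uniform modulo $k$, and its entries are below $k^2$. Summing over $c$ therefore gives total probability $k^{-3k}$ for each $\sigma$. Hence $\mathbb EY=1$.

Condition on the labels selected by one solution $(\sigma,c)$. Group the other choices $(\sigma',c')$ by $\sigma'$ and by the set $T\subsetneq[k]$ of wires on which the two symbols agree.

Within a group, the label sum always has the same conditional law, which is uniform modulo $k$. Different $c'$ require different sums, all divisible by $k$. Each group thus contributes at most $k^{-3k}$ to the conditional expectation of $Y$. There are at most $(k^3+1)^k$ groups, so

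$$\mathbb EY^2\le1+(1+k^{-3})^k\le3 .$$

It follows that $\mathbb P(Z\ne\emptyset)\ge1/3$.

*Column bounds:* Let $V\subseteq\mathbb R^{3k}$ have dimension $e\le2k$. Choose a largest $e\times e$ minor of a basis matrix. By Cramer's rule, every other coordinate on $V$ is a linear function of these $e$ coordinates, with coefficients of magnitude at most one.

A point within distance $1/k$ of $V$ satisfies each such relation up to $\sqrt{2k+1}/k<1/2$. An integer point this close is determined by its $e$ chosen coordinates. For a column $H_i$ independent of $V$, we obtain

$$\mathbb P\big(\operatorname{dist}(H_i,V)\le1/k\big)\le k^{-(3k-e)}. \tag{6}$$

Consequently, except with probability $N^{2k}k^{-15k}=(4/k)^k$, no list of $2k$ distinct columns has its last 15 members all within $1/k$ of the span of the first $2k-15$. In particular, any $2k$ columns have rank at least $2k-15$.

Given such a set $W$, choose $B\subset W$ of size $2k-15$ spanning the largest volume. Some $j\in W\setminus B$ has distance above $1/k$ from the span of $H_B$. For each $i\in B$, maximality gives

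$$\operatorname{dist}(H_i,\operatorname{span}H_{B\setminus i})\ge\operatorname{dist}(H_j,\operatorname{span}H_{B\setminus i})>1/k .$$

The row norms of the pseudoinverse of $H_B$ are the reciprocals of the distances on the left. This proves 2). By (6), conclusion 3) fails with probability at most $(Nk)^{k/3}k^{-3k}=(2/k)^{k/3}$.

*Isolation:* Draw independent weights $\omega_i$ uniformly from $[2N]$. The isolation lemma [19] states that any nonempty subset of $\{0,1\}^N$ has a unique point of minimum weight with probability at least $1/2$. Add the equation $\sum_i\omega_iu_i=\omega_0$, with $\omega_0$ uniform in $[2Nk]$. A nonempty solution set becomes a singleton with probability at least $1/(4Nk)$. This proves the lemma.

*Finite fields:* Over $\mathbb F_q$, use symbols $(w,\sigma)\in\{0,1\}\times[q^3]$ and independent uniform columns in $\mathbb F_q^{3k}$. Now $N=2kq^3$. The events counted by $Y$ are pairwise independent and $\mathbb EY=1$, so $\mathbb P(Y>0)\ge1/2$.

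The system fails to be $(k,15)$-thin with probability at most

$$\binom N{2k}2^{2k}q^{-15k}\le(30q^{-9})^k.$$

Following [18], add $j$ uniformly random affine equations, with $j$ uniform in $[N+1]$. For one value of $j$, the expected number $\lambda$ of surviving solutions lies in $(1/(2q),1/2]$. By pairwise independence, exactly one then survives with probability at least $\lambda-\lambda^2\ge1/(4q)$.

## APPENDIX B
## PROOF OF LEMMA 5

Write $X\lesssim Y$ when $X\le k^CY$ for a constant $C$ depending only on $a$. Put

$$\Delta(\mu)=\min_c\|\mu-ce_v\|_\infty .$$

We claim that, for $18\le t\le a+17$, every $\mu\in\mathcal M_t$ has $2k$ indices with $\Delta(\mu)\lesssim\Delta(\mu_i)$. Iterating this claim proves the lemma, because $\Delta(\mu_I)\le\|\mu_I\|_\infty$, while $\mu(1)=0$ implies $\|\mu\|_\infty\le2\Delta(\mu)$.

Let $W$ contain the $2k$ indices with the largest $\Delta(\mu_i)$, and let $\eta$ be the smallest of these values. For $i\notin W$, choose $c_i$ with $\|\mu_i-c_ie_v\|_\infty\le\eta$.

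Use (4) with $f=1$. It gives $|c_i|\le2\eta$ when $v_i=0$, and $|c_i-c_{i'}|\le2\eta$ when $v_i=v_{i'}=1$. Hence, for some $c$, the functional $\nu=\mu-ce_v$ satisfies $\|\nu_i\|_\infty\le3\eta$ outside $W$.

Define $\psi$ as in Section III-B, using the left inverse from Lemma 4. All coefficients in $\psi$ and in (2) are polynomially bounded. Replacing factors one at a time and applying (3) now gives

$$\Big|\nu(f)-\sum_\beta\nu(\chi_\beta)f(\psi(\beta))\Big|\lesssim\eta \tag{7}$$

for every $f\in\mathcal P_t$ with polynomially bounded coefficients. Taking $f=g\chi_\beta$ yields

$$|\nu(\chi_\beta)\,g(\psi(\beta))|\lesssim\eta\quad\text{for every equation } g. \tag{8}$$

Next, every real point $z$ with $\|z\|_\infty\lesssim1$ satisfies

$$\|z-v\|_\infty\lesssim\kappa,\qquad \kappa=\max_g|g(z)|. \tag{9}$$

Indeed, the equations $u_i^2-u_i$ place a nearest Boolean point $z'$ within $2\kappa$ of $z$ in each coordinate. If $z'=v$, then (9) follows. Otherwise, some equation has $|g(z')|\ge1$, since its coefficients are integers. Its polynomially bounded Lipschitz constant gives $1\lesssim\kappa$, and (9) follows again.

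By (8) and (9), $|\nu(\chi_\beta)|\,\|e_{\psi(\beta)}-e_v\|_\infty\lesssim\eta$ for each of the $2^{15}$ values of $\beta$. Substitution in (7) gives $\Delta(\mu)=\Delta(\nu)\lesssim\eta$, as claimed.

## APPENDIX C
## PROOF OF LEMMA 6

Let the rows of $E$ be independent copies of

$$\xi(\mu)=\sum_{I\in[N]^a}\zeta_I\sum_f\alpha_{I,f}\,\mu(u_If),$$

where $f$ ranges over the monomials of degree at most $t-a$. The $\zeta_I$ are Bernoulli with mean $\gamma k^{-a}$, and the $\alpha_{I,f}$ are uniform in $[2^a]$. All are independent. Conclusion 1) and the range of $Ee_v$ are immediate.

Since $e_v$ has $k^a$ nonzero slices, $\mathbb P(\xi(e_v)\ne0)\le\gamma$.

Suppose $(2k)^a$ slices of $\mu$ have norm at least $\theta$. One of them has $\zeta_I=1$ except with probability $e^{-1/\gamma}$. Choose $f$ with $|\mu(u_If)|\ge\theta$ and condition on all variables except $\alpha_{I,f}$. At most one of its values gives $|\xi(\mu)|\le\theta/3$. Hence

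$$\mathbb P(|\xi(\mu)|\le\theta/3)\le e^{-1/\gamma}+\gamma^2\le\gamma .$$

The sets $\{\xi:|\xi(\mu)|\le\tau\}$, over all $\mu$ and $\tau\ge0$, are intersections of two halfspaces. They form a class of VC dimension $V=O((N+1)^t)$. For $D$ samples, the expected largest difference between empirical frequency and probability over such a class is $O(\sqrt{V/D})$ [24, Ch. 8].

For large $C_0$, this difference is at most $\gamma$ with probability $0.9$. Conclusions 2) and 3) follow simultaneously for all $v$, $\mu$, and $\theta$.

## APPENDIX D
## PROOF OF LEMMA 7

Every nonzero vector of $K$ has more than $n$ nonzero entries, so any $n$ columns of $I-Q$ are independent. Each maximal minor of (5) is therefore a nonzero polynomial of degree $n$ in $G$.

The entries of $G$ take each value with probability at most $4^{-D}$. By the Schwartz–Zippel bound, some minor vanishes with probability at most $2^Dn4^{-D}$. This proves full spark.

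For the second assertion, put $\Gamma=n^{\varepsilon/3}$. For $z\in K$ and $|T|\le n$, the assumption gives

$$\|z_{T^c}\|^2\ge\frac{\gamma}{\Gamma^2}\|z\|^2,\qquad \|z_T\|^2\le\frac{2|T|\Gamma^2}{D}\|z\|^2 .$$

Let $P_T$ be the coordinate projector. Since $\|P_TQ\|=\|QP_T\|$, every $x$ supported on $T$ satisfies

$$\|(I-Q)x\|^2\ge\max\Big(\frac\gamma{\Gamma^2},\ 1-\frac{2|T|\Gamma^2}D\Big)\|x\|^2. \tag{10}$$

It remains to bound $G$ on the spaces $(I-Q)\mathbb R^T$. Rounding changes $G$ by at most $D4^{-D}$ in operator norm, so we may analyze the Gaussian matrix. With probability $1-o(1)$, its norm is at most $3\sqrt D$.

For $|T|\le(1-\varepsilon)n$, take a $\theta$-net of the unit sphere of $(I-Q)\mathbb R^T$. If a unit vector has image of norm at most $\theta\sqrt D$, then a net point has image of norm at most $4\theta\sqrt D$. For each point, this has probability at most $(C\theta)^n$, where $C$ depends on $\delta$. The union bound

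$$2^D(3/\theta)^{(1-\varepsilon)n}(C\theta)^n$$

tends to zero for a small constant $\theta$. With (10), all these submatrices have condition number $O(\Gamma)\le n^\varepsilon$.

On a fixed space of dimension $j$, the singular values of $G$ lie within $\sqrt j+\tau$ of $\sqrt n$, except with probability $2e^{-\tau^2/2}$ [25, Cor. 5.35]. Take $\tau=n^{1/2-\varepsilon/4}$ and a union bound over $|T|\le n^{1-\varepsilon}$. With (10), these submatrices have condition number $1+o(1)$.

The rounded Gaussian can be sampled in polynomial time up to exponentially small total variation error, which suffices for the reduction.

## APPENDIX E
## PROOF OF LEMMA 8

Add wires fixed to zero so that $m=2^L$, and put $c=4(L+1)$. We use layers $\ell=0,\dots,L$, where layer $\ell$ has $m_\ell=m/2^\ell$ cells. A cell of layer zero holds one wire value. Every other cell holds a symbol in $\{0,\dots,m^2-1\}^{2c}$.

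As in Appendix A, introduce one variable for each cell and symbol, and force each cell to select exactly one symbol. Impose the gate and output equations on layer zero.

For $\ell<L$, give each variable of layer $\ell$ an independent uniform label in $\{0,\dots,m-1\}^{cm_\ell}$. Require the sum of the selected labels to equal the concatenation of the symbols in layer $\ell+1$. These equations are homogeneous and linear in $u$, and each layer uniquely determines the next.

Finally, replace each variable of layer $\ell$ by $2^\ell$ copies constrained to be equal. Let $H$ contain the label equations and the copy equations. Solutions correspond bijectively to satisfying inputs and have $k=(L+1)m$ ones. Also, $N=2^{O(\log^2m)}$.

We next choose the labels. Layer $\ell<L$ has at most $m^{4c+1}$ of them. A label lies in a fixed space of dimension at most $cm_\ell/2$ with probability at most $m^{-cm_\ell/2}$.

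If at most $cm_\ell/2$ labels have nullity at least $4c+2$, they can be ordered so that the last $4c+2$ lie in the span of the others. A union bound over ordered lists bounds the probability by

$$2m^{(4c+1)cm_\ell/2}\,m^{-(4c+2)cm_\ell/2}\le2m^{-c}.$$

We may thus fix labels for which this happens in no layer.

Let $|W|=2k$, and consider the vectors of $\ker H$ supported on $W$. Before copying, a variable can be nonzero only if all its copies lie in $W$. Layer $\ell$ has at most $2k/2^\ell=cm_\ell/2$ such variables.

Filter this space by the last nonzero layer. Layer $L$ contributes dimension at most $c/2$. If all layers above $\ell<L$ vanish, the coordinates of layer $\ell$ form a linear relation among its labels. That layer contributes dimension at most $4c+1$.

The nullity of $H_W$ is therefore at most $J=(L+1)(4c+1)=O(\log^2m)$, which proves thinness.
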